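\documentclass[12pt]{amsart}
\usepackage[round,authoryear]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}

\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\C}{\mathbb C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\begin{document}

\title[Correlated data matrices without moment conditions]{On the singular value distribution of correlated data matrices without moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
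Yin obtained a deterministic equivalent for the singular value distribution of a data matrix with independent columns $B_kx_k$, where the entries of the $x_k$ are i.i.d., centered and have four moments. We extend this theorem to data with no finite moments, with an arbitrary nonrandom shift, and with linearly dependent columns. The data matrix is $Y_n=M_n+\sum_i x_iL_i$ and has comparable dimensions. The nonrandom matrices $L_i$ have bounded rank and satisfy a Bessel-type inequality. The independent scalars $x_i$ satisfy tightness and centering conditions that allow infinite variance and sparsity. We prove that the spectrum is almost surely approximated by the unique solution of a pair of distributional equations. For the model of Yin these become his equations whenever the entries are attracted to the normal law, and $n$ other scalar equations when the entries have regularly varying tails of index less than two.
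\end{abstract}

\maketitle

\section{Introduction and motivation}

When the dimension $p$ of the observations is comparable to their number $n$, the eigenvalues of a sample covariance matrix do not approximate those of the population. Random matrix theory supplies equations that describe them instead. The best known equations require the observations to have light tails. This paper finds equations for correlated data that need no such requirement. We use two standard notions.

\begin{definition}
The empirical spectral distribution (ESD) $F^S$ of a $p\times p$ Hermitian matrix $S$ is the probability measure that gives mass $1/p$ to each eigenvalue of $S$, counted with multiplicity.
\end{definition}

\begin{definition}
The Stieltjes transform of a probability measure $F$ on $[0,\infty)$ is $m_F(z)=\int(x-z)^{-1}dF(x)$, for $z\in\C\setminus[0,\infty)$.
\end{definition}

For observations with a common covariance matrix, the limiting ESD was found by \citet{MP} and \citet{Sil}. \citet{WCDS} let the covariance vary with the observation. In this different correlation model (DCM),
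$$S_n=\frac1n\sum_{k=1}^nB_kx_kx_k^*B_k^*+A_n,$$
where the $B_k$ are nonrandom $p\times m_k$ matrices of bounded norm, $m_k=O(n)$, the vectors $x_k$ have i.i.d.\ standardized entries, and $A_n$ is nonnegative definite. Put $\Sigma_k=B_kB_k^*$. The main theorem of \citet{Yin} says that, if the entries have a finite fourth moment and $p/n\to c\in(0,\infty)$, then $m_{F^{S_n}}(z)-p^{-1}\tr R(z)\to0$ almost surely, where
\begin{equation}\label{yin}
R(z)=\Big(\frac1n\sum_{k=1}^n\frac{\Sigma_k}{1+e_k(z)}+A_n-zI\Big)^{-1},\qquad e_k(z)=\frac1n\tr\Sigma_kR(z).
\end{equation}
\citet{WCDS} had assumed eight moments.

Much more is known when the variance is finite. \citet{Yas} showed that independent columns can be replaced by Gaussian ones if their quadratic forms obey a weak law of large numbers. For real data this already lowers four moments to two. \citet{MWY} found the limiting ESD for asymptotically simultaneously diagonalizable $\Sigma_k$. \citet{Lou} proved non-asymptotic error bounds for equations of the form \eqref{yin} in terms of moments of centered quadratic forms. Nonzero means were treated by \citet{HLN}. General linear dependence is covered by the comparison with free probability due to \citet{BBvH} and \citet{BvH}. In all these results the approximation is that of a Gaussian or conditionally Gaussian matrix.

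Such an approximation fails for heavy tails. Matrices with independent heavy-tailed entries were studied by \citet{BAG}, \citet{BDG}, \citet{BCC} and \citet{Jung}. Heavy-tailed or localized columns appear in \citet{BGCD}. \citet{Male} and \citet{ACDGM} combined permutation invariant random matrices with a fixed number of other matrices. For heavy-tailed linear processes, \citet{DPS} studied the largest eigenvalues. We know of no published result that describes the ESD of the DCM, with $n$ unrelated matrices $B_k$, when the tail index is less than two.

We treat this problem within a larger model, whose columns need be neither centered nor independent. A \emph{Laplace exponent} is a function
$$\Phi(t)=\sigma t+\int_{(0,\infty)}(1-e^{-ts})\,\nu(ds),\qquad t\ge0,$$
with $\sigma\ge0$ and $\int\min(1,s)\,\nu(ds)<\infty$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. Inequalities between Hermitian matrices are in the sense of quadratic forms.

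\begin{definition}[Linear correlation model, LCM]\label{def}
Fix $K\ge1$ and an integer $q\ge1$. Everything else may depend on $n$. Assume the following.
\begin{itemize}
\item[(a)] $K^{-1}\le p/n\le K$, $1\le d=d_n\to\infty$, and $N\le Kdn$.
\item[(b)] $x_1,\dots,x_N$ are independent complex random variables, and $\Phi_1,\dots,\Phi_N$ are Laplace exponents, with parameters $(\sigma_i,\nu_i)$, such that
\begin{gather}
\max_i\big|d\,\E(1-e^{-t|x_i|^2})-\Phi_i(t)\big|\to0\quad\text{as $n\to\infty$, for each }t>0,\label{b1}\\
\omega(t):=\sup_{n,i}\Phi_i(t)\to0\quad\text{as }t\downarrow0,\label{b2}\\
\sqrt d\,\max_i\big|\E x_i1_{\{|x_i|\le1\}}\big|\to0\quad\text{as }n\to\infty.\label{b3}
\end{gather}
\item[(c)] $L_i=U_iV_i^*$, where $U_i$ and $V_i$ are nonrandom matrices of sizes $p\times q$ and $n\times q$, and
\begin{equation}\label{bessel}
\sum_{i=1}^N\|U_i^*TV_i\|_F^2\le K\|T\|_F^2\quad\text{for every $p\times n$ matrix }T.
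\end{equation}
\item[(d)] $M_n$ is any nonrandom $p\times n$ matrix, and $A_n$ is any nonrandom nonnegative definite $p\times p$ matrix.
\end{itemize}
Put $Y_n=M_n+\sum_{i=1}^Nx_iL_i$. We say that $S_n=Y_nY_n^*+A_n$ follows the LCM.
\end{definition}

The normalization is absorbed into the $x_i$. The DCM is the case $d=n$, $q=1$, $M_n=0$ and $\Phi_i(t)=t$. There $i=(j,k)$, $U_i$ is the $j$th column of $B_k$, and $V_i$ is the $k$th coordinate vector. Condition \eqref{bessel} then says exactly that $\|\Sigma_k\|\le K$ for all $k$. A smaller $d$ accommodates band matrices of slowly growing width.

The unknowns of our equations are the laws of two random nonnegative definite matrices $R$ and $\wt R$, of orders $p$ and $n$. For $\lambda>0$ we require
\begin{equation}\label{sys1}
\begin{aligned}
R&\overset{\rm law}{=}\big[A_n+\lambda I+\Theta+M_n(I+\wt\Theta)^{-1}M_n^*\big]^{-1},\\
\wt R&\overset{\rm law}{=}\big[I+\wt\Theta+M_n^*(A_n+\lambda I+\Theta)^{-1}M_n\big]^{-1}.
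\end{aligned}
\end{equation}
Here $\Theta$ and $\wt\Theta$ are independent nonnegative definite random matrices such that, for all $T\ge0$ and $\wt T\ge0$,
\begin{equation}\label{sys2}
\begin{aligned}
\E e^{-\tr T\Theta}&=\exp\Big\{-\frac1d\sum_{i=1}^N\E\,\Phi_i\big(\tr TL_i\wt RL_i^*\big)\Big\},\\
\E e^{-\tr\wt T\wt\Theta}&=\exp\Big\{-\frac1d\sum_{i=1}^N\E\,\Phi_i\big(\tr\wt TL_i^*RL_i\big)\Big\}.
\end{aligned}
\end{equation}
They are constructed explicitly in \eqref{theta}. We can now state the main theorem.

\begin{thm}\label{main}
Let $S_n$ follow the LCM.
\begin{itemize}
\item[(i)] For every $n$ and every $\lambda>0$, exactly one pair of laws solves \eqref{sys1}--\eqref{sys2}. There is a probability measure $F_n^0$ on $[0,\infty)$ whose Stieltjes transform $m_n^0$ satisfies
$$m_n^0(-\lambda)=\frac1p\E\tr R\qquad\text{for all }\lambda>0.$$
\item[(ii)] Almost surely, $m_{F^{S_n}}(z)-m_n^0(z)\to0$ for all $z\in\C\setminus[0,\infty)$.
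\end{itemize}
\end{thm}

\begin{remark}\label{remyin}
If $\Phi_i(t)=t$, then $\Theta$ and $\wt\Theta$ are nonrandom, and so are $R$ and $\wt R$. For the DCM we get $\wt\Theta=\diag(e_1,\dots,e_n)$ with $e_k=n^{-1}\tr\Sigma_kR$, and $\Theta=n^{-1}\sum_k\Sigma_k/(1+e_k)$. This is \eqref{yin} at $z=-\lambda$. The functions $e_k(z)$ of \citet{Yin} are Stieltjes transforms of measures on $[0,\infty)$, so they are analytic and nonnegative on the negative axis. By uniqueness and analytic continuation, his approximation equals $m_n^0$. Thus Theorem \ref{main} contains his theorem.
\end{remark}

\begin{remark}
For identically distributed $x_i$, condition (b) only asks for tightness. Let $d$ be an integer, and suppose that the sum $Z_n$ of $d$ independent copies of $|x_1|^2$ is bounded in probability. Then
$$\Phi_i(t):=d\,\E(1-e^{-t|x_1|^2})\le-\log\E e^{-tZ_n}$$
satisfies \eqref{b1} and \eqref{b2}. In particular $\Prob(|x_1|>1/2)=O(1/d)$, and the truncated mean $\mu=\E x_11_{\{|x_1|\le1\}}$ is $O(d^{-1/2})$. The variables $x_i-\mu$ therefore have the same tightness property, and their truncated mean is $O(1/d)$. So they satisfy all of (b), and $\mu\sum_iL_i$ can be added to $M_n$.
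\end{remark}

\begin{remark}
For $q=1$, condition \eqref{bessel} reads $\sum_i|\tr L_i^*T|^2\le K\|T\|_F^2$. It says that the linear map $(x_i)\mapsto\sum_ix_iL_i$ is bounded. For $q\ge2$ this weaker condition is not enough. Take $p=n=d$, $M_n=I$, $A_n=0$ and real $N(0,1/n)$ variables. Let $E_{jk}$ be the matrix units. The families $\{E_{jk}:j\ne k\}$ and $\{E_{jk}+E_{kj}:j<k\}$ lead to the same solution of \eqref{sys1}--\eqref{sys2}, which consists of scalar matrices. However, the two limiting ESDs have second moments $7$ and $9$.
\end{remark}

For nonlinear $\Phi_i$, the measure $F_n^0$ is nonrandom but its equations involve expectations, and we do not claim a closed form. Also, dependence in the LCM is linear. The theorem therefore does not contain the results of \citet{Yas} and \citet{Lou} on nonlinear dependence within a column.

The proof compares $r$ independent copies of the data with a block matrix in which the summands are spread over all $r^2$ blocks. This is a Poisson version of the Gaussian interpolation of \citet{BBvH}. It is also related to the interpolation for sparse graphs of \citet{BGT}. As $r\to\infty$ the block matrix becomes locally a tree, and its resolvent obeys a recursion as in \citet{BL}. For uniqueness we adapt to matrices the combination of monotonicity and a conservation identity used by \citet{Sal} for scalar recursions.

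Section 2 applies the theorem to three kinds of data. Section 3 contains its proof, and Section 4 collects the standard lemmas that we use.

\section{Applications of the model}

In the first two subsections the entries of the vectors $x_k\in\C^{m_k}$ are i.i.d.\ copies of a fixed variable $\xi$. We assume that, for some $\beta\in(0,1]$ and some numbers $a_n>0$,
\begin{equation}\label{rv}
\begin{gathered}
n\,\E\big(1-e^{-t|\xi|^2/a_n^2}\big)\to t^\beta\quad\text{for all }t>0,\\
\text{and}\quad\E\xi=0\ \text{ if }\ \E|\xi|^2<\infty.
\end{gathered}
\end{equation}
Suitable $a_n$ exist with $\beta<1$ if $\Prob(|\xi|>u)$ is regularly varying with index $-2\beta$. They exist with $\beta=1$ if $\E|\xi|^21_{\{|\xi|\le u\}}$ is slowly varying \citep[Chapter XIII]{Fel}.

Under \eqref{rv}, copies of $\xi/a_n$ satisfy (b) with $d=n$ and $\Phi_i(t)=t^\beta$. Only \eqref{b3} needs an argument. We have $a_n\to\infty$ and $na_n^{-2}\E\min(a_n^2,|\xi|^2)\le C$. If the variance is finite, then $\sqrt n/a_n$ is bounded and $\E\xi1_{\{|\xi|\le a_n\}}\to0$. If it is infinite, then $\sqrt n/a_n\to0$, and the Cauchy--Schwarz inequality gives, for every $u>0$,
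$$\frac{\sqrt n}{a_n}\E|\xi|1_{\{|\xi|\le a_n\}}\le\frac{u\sqrt n}{a_n}+\big(C\,\Prob(|\xi|>u)\big)^{1/2}.$$
Let $n\to\infty$ and then $u\to\infty$.

\subsection{Application to different correlations with infinite variance}

Let $b_{jk}$ be the $j$th column of $B_k$. Let $s_k$ and $s_{jk}$ be independent positive stable variables with Laplace transform $e^{-t^\beta}$. For $\beta=1$ they all equal one.

\begin{cor}\label{cor}
Assume \eqref{rv}, and let $p/n$, $n/p$, $m_k/n$ and $\|B_k\|$ be bounded uniformly in $k$ and $n$. Let $M_n$ and $A_n$ be as in {\rm(d)}, and put
$$Y_n=M_n+a_n^{-1}(B_1x_1,\dots,B_nx_n).$$
For $e,\tilde e\in[0,\infty)^n$, let $R$ and $\wt R$ be the right sides of \eqref{sys1} with
$$\Theta=\sum_{k=1}^n\Big(\frac{\tilde e_k}n\Big)^{1/\beta}\sum_{j=1}^{m_k}s_{jk}b_{jk}b_{jk}^*,\qquad\wt\Theta=\diag\big(e_1^{1/\beta}s_1,\dots,e_n^{1/\beta}s_n\big).$$
For each $\lambda>0$, the equations
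\begin{equation}\label{stable}
e_k=\frac1n\sum_{j=1}^{m_k}\E(b_{jk}^*Rb_{jk})^\beta,\qquad\tilde e_k=\E(\wt R_{kk})^\beta,\qquad1\le k\le n,
\end{equation}
have a unique solution. Theorem \ref{main}{\rm(ii)} holds with $m_n^0(-\lambda)=p^{-1}\E\tr R$.
\end{cor}

\begin{proof}
The matrix $S_n$ follows the LCM with $\Phi_i(t)=t^\beta$. Given any laws of bounded $R,\wt R\ge0$, define $e$ and $\tilde e$ by \eqref{stable}. The right sides of \eqref{sys2} are then
$$\exp\Big\{-\sum_{j,k}\frac{\tilde e_k}n(b_{jk}^*Tb_{jk})^\beta\Big\}\quad\text{and}\quad\exp\Big\{-\sum_ke_k\wt T_{kk}^\beta\Big\}.$$
These are the Laplace transforms of the displayed $\Theta$ and $\wt\Theta$. Hence the solutions of \eqref{stable} correspond one to one to those of \eqref{sys1}--\eqref{sys2}.
\end{proof}

If $M_n=0$, only $n$ unknowns remain, because
$$\tilde e_k=g_\beta(e_k),\qquad g_\beta(y)=\E(1+y^{1/\beta}s_1)^{-\beta}=\frac1{\Gamma(\beta)}\int_0^\infty t^{\beta-1}e^{-t-yt^\beta}dt.$$
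Since $g_1(y)=1/(1+y)$, the equations \eqref{yin} hold for all entries satisfying \eqref{rv} with $\beta=1$, including those of infinite variance. If $B_k=I$ and $A_n=0$, we obtain $e=(p/n)\lambda^{-\beta}g_\beta(e')$ and $e'=\lambda^{-\beta}g_\beta(e)$. Up to normalization, these are the equations of \citet[Theorem 1.10]{BDG}.

For $\beta<1$, no equations that involve only the $\Sigma_k$ can be correct. Indeed, $B_k=I_p$ and $B_k=2^{-1/2}(I_p,I_p)$ both give $\Sigma_k=I_p$. For symmetric $2\beta$-stable entries and $M_n=0$, the second data matrix has the law of $2^{1/(2\beta)-1/2}$ times the first.

\subsection{Application to dependent columns}

Consider
$$Y_n=M_n+a_n^{-1}\sum_{l=1}^q(B_{1l}x_1,\dots,B_{n'l}x_{n'})\,C_l.$$
Here $q$ is fixed, and the ratios $p/n$, $n/p$, $n'/n$ and $m_k/n$ are bounded. The matrices $B_{kl}$ and the $n'\times n$ matrices $C_l$ are nonrandom, with uniformly bounded norms. Let $\epsilon_1,\epsilon_2,\dots$ denote coordinate vectors. For $i=(j,k)$, let the $l$th columns of $U_i$ and $V_i$ be $B_{kl}\epsilon_j$ and $C_l^*\epsilon_k$. Then
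$$\sum_i\|U_i^*TV_i\|_F^2=\sum_{l,l'}\sum_k\|B_{kl}^*TC_{l'}^*\epsilon_k\|^2\le C\|T\|_F^2.$$
Thus Theorem \ref{main} applies with $d=n$ and $\Phi_i(t)=t^\beta$.

Taking the $C_l$ to be shifts gives vector moving averages of fixed order, with an arbitrary trend and with coefficient matrices that may change at every time and need not commute. The separable model $BXC$ is another special case.

\subsection{Application to a channel with few propagation paths}

In a multi-user channel, the $k$th column of $Y_n$ is the channel vector of user $k$. Suppose that it is the sum of a nonrandom line-of-sight vector and $\sum_jx_{jk}b_{jk}$, with the dimensions and the $B_k$ as in Corollary \ref{cor}. Let the $x_{jk}$ be independent, each being the sum of a Poisson$(c/n)$ number of independent copies of a gain $\xi$. Each user then has a bounded mean number of scattered paths.

Whatever the law of $\xi$, condition (b) holds with $d=n$ and $\Phi_i(t)=c\,\E(1-e^{-t|\xi|^2})$, so Theorem \ref{main} applies. If $\xi$ is symmetric and $\E|\xi|^{12}<\infty$, Proposition \ref{logdet} below also gives a rate for the mutual information. For fixed $\lambda>0$,
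$$\frac1p\E\log\det(I+S_n/\lambda)=\int\log(1+x/\lambda)\,dF_n^0(x)+O(1/n).$$

\section{Proof of the main theorem}

We write $A=A_n$ and $M=M_n$. Unless we say otherwise, constants $C$ depend only on $K$, $q$ and $\lambda$. Applying \eqref{bessel} to matrices $T$ of rank one gives $\|U_i\|^2\|V_i\|^2\le K$. We may rescale the two factors by reciprocal numbers, and set both to zero if one vanishes. So we assume $\|U_i\|,\|V_i\|\le K^{1/4}$.

For a matrix $Y$, put $G=(A+\lambda I+YY^*)^{-1}$ and $\wt G=(I+Y^*(A+\lambda I)^{-1}Y)^{-1}$. Direct multiplication shows that
\begin{equation}\label{lin}
\cH(Y):=\begin{pmatrix}A+\lambda I&Y\\-Y^*&I\end{pmatrix}\quad\text{has inverse}\quad\begin{pmatrix}G&-GY\\Y^*G&\wt G\end{pmatrix}.
\end{equation}
We also put
$$\ell(Y)=\log\det(A+\lambda I+YY^*)=\log\det\cH(Y).$$
The Hermitian part of $\cH(Y)$ is at least $\min(1,\lambda)I$, so $\|\cH(Y)^{-1}\|\le C$. Let $U$ and $V$ have $q$ columns and norms at most $K^{1/4}$. By the resolvent identity, $\cH(Y+xUV^*)^{-1}-\cH(Y)^{-1}$ has rank at most $2q$ and norm at most $C\min(1,|x|)$. Hence
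\begin{equation}\label{pert}
\big\|\cH(Y+xUV^*)^{-1}-\cH(Y)^{-1}\big\|_1\le C\min(1,|x|).
\end{equation}
These bounds do not depend on $A$, on $Y$ or on the dimensions.

\subsection{Existence and uniqueness of the solution}

In this subsection $n$ and $\lambda$ are fixed. Let $\mathcal X$ be the set of pairs consisting of a law on $\{0\le R\le(A+\lambda I)^{-1}\}$ and a law on $\{0\le\wt R\le I\}$. It is compact for weak convergence and contains every solution.

Given such a pair, take a Poisson process of points $(i,s,W)$ with intensity $d^{-1}\nu_i(ds)\Prob(\wt R\in dW)$, and set
\begin{equation}\label{theta}
\Theta=\frac1d\sum_i\sigma_iL_i(\E\wt R)L_i^*+\sum_{(i,s,W)}sL_iWL_i^*.
\end{equation}
The series converges almost surely, and $\Theta$ has the Laplace transform in \eqref{sys2}. Construct $\wt\Theta$ independently in the same way, with $L_i^*$ and $R$ in place of $L_i$ and $\wt R$. The laws of the right sides of \eqref{sys1} define a map $\cT:\mathcal X\to\mathcal X$. Its fixed points are the solutions of our system.

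Let $\pi_-$ be the pair of point masses at $R=0$ and $\wt R=I$. Let $\pi_+$ be the pair of point masses at $R=(A+\lambda I)^{-1}$ and $\wt R=0$.

\begin{lemma}\label{unique}
The map $\cT$ has exactly one fixed point, and both $\cT^j\pi_-$ and $\cT^j\pi_+$ converge to it. The fixed point is continuous in the Laplace exponents $\Phi_1,\dots,\Phi_N$ under pointwise convergence.
\end{lemma}

\begin{proof}
Laplace exponents are monotone and continuous, so pointwise convergence among them is locally uniform. By \eqref{sys2} and the continuity theorem for Laplace transforms, the laws of $\Theta$ and $\wt\Theta$ are jointly continuous in $\pi\in\mathcal X$ and the $\Phi_i$. The same is then true of $\cT\pi$.

Write $\pi\preceq\pi'$ if the laws can be coupled so that $R\le R'$ and $\wt R\ge\wt R'$. This relation is closed under weak limits, by compactness of the set of couplings. Also $\pi_-\preceq\pi\preceq\pi_+$ for every $\pi$. If $\pi\preceq\pi'$, use coupled marks in \eqref{theta}. This gives $\Theta\ge\Theta'$ and $\wt\Theta\le\wt\Theta'$. Since inversion reverses the matrix order, $\cT\pi\preceq\cT\pi'$.

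The sequences $\cT^j\pi_\pm$ are therefore monotone. By gluing successive couplings we can realize them by almost surely monotone bounded sequences of matrices. So they converge, and by continuity their limits are fixed points. Every fixed point dominates $\lim_j\cT^j\pi_-$.

We claim that every fixed point satisfies
\begin{equation}\label{balance}
\E\tr(A+\lambda I)R-\E\tr\wt R=p-n.
\end{equation}
Realize $R$ and $\wt R$ as the right sides of \eqref{sys1}. Put $X=A+\lambda I+\Theta$, $\wt X=I+\wt\Theta$ and $Z=X^{-1/2}M\wt X^{-1/2}$. Then
$$\tr XR-\tr\wt X\wt R=\tr(I+ZZ^*)^{-1}-\tr(I+Z^*Z)^{-1}=p-n.$$
Both traces are bounded, so it suffices to show that $\E\tr\Theta R=\E\tr\wt\Theta\wt R$. Adding a point $(i,s,W)$ in \eqref{theta} adds $sL_iWL_i^*$ to $R^{-1}$. Lemma \ref{mecke} therefore gives
$$\E\tr\Theta R=\frac1d\sum_i\E\sum_\gamma\Big(\sigma_i\gamma+\int\frac{s\gamma}{1+s\gamma}\,\nu_i(ds)\Big).$$
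Here $\gamma$ runs over the nonzero eigenvalues of $R_1L_i\wt R_1L_i^*$, where $R_1$ and $\wt R_1$ are independent and have the laws of $R$ and $\wt R$. The formula for $\E\tr\wt\Theta\wt R$ is the same, with $\wt R_1L_i^*R_1L_i$ in place of that matrix. The two matrices have the same nonzero eigenvalues, which proves \eqref{balance}.

If $\pi\preceq\pi'$ are fixed points, then \eqref{balance} gives
$$\E\tr(A+\lambda I)(R'-R)+\E\tr(\wt R-\wt R')=0.$$
Both terms are nonnegative, so $\pi=\pi'$. This proves uniqueness. Finally, if the exponents converge, every limit point of the corresponding fixed points is a fixed point for the limiting exponents. Compactness and uniqueness give the last assertion.
\end{proof}

\subsection{The solution as a limit of block matrices}\label{blocks}

We keep $n$ fixed and suppose for now that the $\Phi_i$ are bounded. This means that $\sigma_i=0$ and that $\nu_i$ is finite. Choose measures $\rho_i$ on $\C\setminus\{0\}$, invariant under $x\mapsto-x$, whose images under $x\mapsto|x|^2$ are the $\nu_i$.

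For an integer $r\ge1$ and $u\in[0,1]$, let $\eta$ be a Poisson process of points $(a,b,i,x)$, where $1\le a,b\le r$, with intensity
$$\Lambda_u=\frac{c_{ab}(u)}d\,\rho_i(dx),\qquad c_{ab}(u)=(1-u)\delta_{ab}+\frac ur.$$
With $E_{ab}$ denoting the $r\times r$ matrix units, define
$$Y_{r,u}=I_r\otimes M+\sum_{(a,b,i,x)\in\eta}x\,E_{ab}\otimes L_i,\qquad S_{r,u}=Y_{r,u}Y_{r,u}^*+I_r\otimes A.$$
Thus $S_{r,0}$ is a direct sum of $r$ independent copies of $S_{1,0}$. For these matrices we use the notation \eqref{lin} with $I_r\otimes A$ in place of $A$. Subscripts $a,b$ refer to blocks.

\begin{lemma}\label{lift}
Let the $\Phi_i$ be bounded, and let $R$ come from the solution of \eqref{sys1}--\eqref{sys2}. Then
$$\lim_{r\to\infty}\frac1{rp}\E\tr(S_{r,1}+\lambda I)^{-1}=\frac1p\E\tr R.$$
\end{lemma}

\begin{proof}
By symmetry the quantity on the left is $p^{-1}\E\tr G_{11}$. Regard a point $(a,b,i,x)$ as a directed edge from $a$ to $b$, marked by $(i,x)$. Each vertex owns $p$ rows and $n$ columns of $Y_{r,1}$. Fix $j\ge1$, and measure distances from vertex $1$ without regard to directions.

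Let $G^+$ be the matrix $G$ computed after deleting the columns of all vertices at distance at least $j$. Let $G^-$ be computed after deleting their rows instead, together with their copies of $A$. Deleting columns decreases $YY^*$. The inverse of a principal submatrix of a positive definite matrix is at most the corresponding submatrix of the inverse. Hence
$$G^-_{11}\le G_{11}\le G^+_{11}.$$
After either deletion, the coordinates of $\cH$ belonging to the ball of radius $j$ are decoupled from all the others.

Suppose this ball is a tree. We eliminate its vertices by Schur complements, starting from the leaves. For a vertex, let $W$ and $\wt W$ be its row block and its column block in the inverse of $\cH$ restricted to its subtree. An edge from a parent to a child adds $|x|^2L_i\wt WL_i^*$ to the block $A+\lambda I$ of the parent. An edge from a child to its parent adds $|x|^2L_i^*WL_i$ to the block $I$ of the parent. The two blocks of the parent are then the right sides of \eqref{sys1}, with these two sums as $\Theta$ and $\wt\Theta$. At distance $j$ the recursion starts from $(W,\wt W)=((A+\lambda I)^{-1},0)$ for $G^+$, and from $(0,I)$ for $G^-$.

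By Lemma \ref{tree}, the ball converges in total variation to a random tree. In that tree, each vertex has independent Poisson families of outgoing and incoming edges to its children, both of intensity $d^{-1}\rho_i(dx)$. The subtrees of the children are independent, and each child contributes only one of its two blocks. So each generation of the recursion applies $\cT$ once. Consequently the law of $G_{11}^\pm$ converges to the first component of $\cT^j\pi_\pm$ as $r\to\infty$. Now let $j\to\infty$ and apply Lemma \ref{unique}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm(i)}]
It remains to construct $F_n^0$. Let $\Theta^\circ$ be the matrix \eqref{theta} for $\wt R=I$. Its law does not depend on $\lambda$. Under a suitable coupling,
$$(A+\lambda I+\Theta^\circ+MM^*)^{-1}\le R\le\lambda^{-1}I.$$
Hence, for arbitrary Laplace exponents,
\begin{equation}\label{mass}
\lambda p^{-1}\E\tr R\to1\qquad\text{as }\lambda\to\infty.
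\end{equation}
Let the $\Phi_i$ be bounded. By Lemma \ref{lift}, every vague limit point of $\E F^{S_{r,1}}$ has Stieltjes transform $p^{-1}\E\tr R$ at $-\lambda$. By \eqref{mass} it has mass one. So $F_n^0$ exists, and
\begin{equation}\label{weak}
\E F^{S_{r,1}}\to F_n^0\quad\text{weakly as }r\to\infty.
\end{equation}
For general exponents put
\begin{equation}\label{approx}
\Phi_i^{[j]}=j(1-e^{-\Phi_i/j}),\qquad\text{so that}\quad0\le\Phi_i-\Phi_i^{[j]}\le\Phi_i^2/(2j).
\end{equation}
Since $e^{-\Phi_i/j}$ is the Laplace transform of a law on $[0,\infty)$, the function $\Phi_i^{[j]}$ is a bounded Laplace exponent. By Lemma \ref{unique}, the corresponding Stieltjes transforms converge at $-\lambda$ to $p^{-1}\E\tr R$ as $j\to\infty$. Taking a vague limit and using \eqref{mass} again gives $F_n^0$.
\end{proof}

\subsection{A bound on the log-determinant}

We first compute the effect of a single summand on $\ell$. For nonnegative definite $q\times q$ matrices $P,\wt P$ and $s\ge0$, put
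$$h_s(P,\wt P)=\log\det(I+sP\wt P).$$
Throughout, $P$ and $\wt P$ have norms at most $C$. We have
$$(I+sP\wt P)^{-1}=I-sP^{1/2}(I+sP^{1/2}\wt PP^{1/2})^{-1}P^{1/2}\wt P,$$
and therefore
\begin{equation}\label{inv}
\|(I+sP\wt P)^{-1}-I\|\le Cs.
\end{equation}
It follows that $h_s$ is Lipschitz in each argument, with constant $Cs(1+s)$. Its mixed derivative in the directions $X$ and $\wt X$ is
$$s\tr X(I+s\wt PP)^{-1}\wt X(I+sP\wt P)^{-1}.$$
Integrating it along two segments gives
\begin{multline}\label{mixed}
\big|h_s(P_1,\wt P_1)-h_s(P_1,\wt P_0)-h_s(P_0,\wt P_1)+h_s(P_0,\wt P_0)\big|\\
\le Cs(1+s)^2\|P_1-P_0\|_1\|\wt P_1-\wt P_0\|_1.
\end{multline}

\begin{lemma}\label{one}
Let $Y$, $U$ and $V$ be as in \eqref{pert}. Put
$$P=U^*GU,\qquad\wt P=V^*\wt GV,\qquad Q=U^*GYV,$$
and let $\Delta(x)=\ell(Y+xUV^*)-\ell(Y)$ and $w(x)=|x|^2(1+|x|)^{8q+2}$. Then
\begin{align}
\big|\Delta(x)-2\Re(\bar x\tr Q)-h_{|x|^2}(P,\wt P)\big|&\le Cw(x)\|Q\|_F,\label{one1}\\
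\big|\tfrac12\Delta(x)+\tfrac12\Delta(-x)-h_{|x|^2}(P,\wt P)\big|&\le Cw(x)\|Q\|_F^2.\label{one2}
\end{align}
Moreover, $|\Delta(x)|\le C(1+|x|)$.
\end{lemma}

\begin{proof}
By \eqref{lin} and Sylvester's determinant identity,
$$e^{\Delta(x)}=\det\begin{pmatrix}I+xQ^*&x\wt P\\-\bar xP&I+\bar xQ\end{pmatrix}.$$
The matrices $P$, $\wt P$ and $Q$ are bounded, so $e^{\Delta(x)}\le C(1+|x|)^{2q}$. Exchanging the roles of $Y$ and $Y+xUV^*$ gives the same bound for $e^{-\Delta(x)}$. This proves the last assertion.

Write the determinant as $D_0+D_1+D_2$. The three terms collect the monomials of degree zero, one, and at least two in the entries of $Q$ and $Q^*$. Then
$$1\le D_0=\det(I+|x|^2P\wt P)\le C(1+|x|)^{2q},\qquad|D_2|\le C|x|^2(1+|x|)^{2q}\|Q\|_F^2.$$
The formula for the derivative of a determinant gives
$$D_1/D_0=2\Re\big[\bar x\tr(I+|x|^2P\wt P)^{-1}Q\big].$$
Put $y=(D_1+D_2)/D_0$. Then
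$$|y|\le C|x|(1+|x|)^{2q+1}\|Q\|_F,\qquad(1+y)^{-1}=D_0e^{-\Delta(x)}\le C(1+|x|)^{4q}.$$
Since $|\log(1+y)-y|\le y^2/(1+y)$ for $y>-1$, we obtain
$$\big|\Delta(x)-\log D_0-D_1/D_0\big|\le Cw(x)\|Q\|_F^2.$$
The ratio $D_1/D_0$ is odd in $x$, which gives \eqref{one2}. By \eqref{inv}, it differs from $2\Re(\bar x\tr Q)$ by at most $C|x|^3\|Q\|_F$, which gives \eqref{one1}.
\end{proof}

The following non-asymptotic estimate is the central step.

\begin{prop}\label{logdet}
Assume {\rm(a)}, {\rm(c)} and {\rm(d)}. Let the $\Phi_i$ be bounded, and suppose that $\int s(1+s)^{4q+1}\nu_i(ds)\le K'$ for all $i$. Then
$$\Big|\frac1p\E\log\det(S_{1,0}+\lambda I)-\int\log(x+\lambda)\,dF_n^0(x)\Big|\le\frac Cd,$$
where $C$ depends only on $K$, $K'$, $q$ and $\lambda$.
\end{prop}

\begin{proof}
Put $f(u)=r^{-1}\E\ell(Y_{r,u})$ and $c'_{ab}=1/r-\delta_{ab}$. Note that $|c'_{ab}|\le1$ and $\sum_{a,b}c'_{ab}=0$. By Lemma \ref{poisson}(i),
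$$f'(u)=\frac1{rd}\sum_{a,b,i}c'_{ab}\int\E\big[\ell(Y+xE_{ab}\otimes L_i)-\ell(Y)\big]\rho_i(dx),\qquad Y=Y_{r,u}.$$
We show that $|f'(u)|\le Cn/d$ by making two replacements.

First, since $\rho_i$ is symmetric, \eqref{one2} allows us to replace the bracket by
\begin{equation}\label{hab}
h_{|x|^2}\big(U_i^*G_{aa}U_i,\ V_i^*\wt G_{bb}V_i\big).
\end{equation}
By \eqref{bessel}, the total error is at most
$$\frac C{rd}\sum_{a,b,i}\E\|U_i^*(GY)_{ab}V_i\|_F^2\le\frac C{rd}\E\|GY\|_F^2\le\frac{Cn}d.$$
The last step holds because $GY$ has bounded norm and $rn$ columns.

Second, we replace $\wt G$ in \eqref{hab} by the same matrix computed from an independent copy of $\eta$. Lemma \ref{poisson}(ii) expresses the change through two Poisson processes $\eta_v,\eta_v'$ and an added point $\zeta$. Put
$$X=G(\eta_v+\delta_\zeta)-G(\eta_v),\qquad\wt X=\wt G(\eta_v'+\delta_\zeta)-\wt G(\eta_v').$$
These Hermitian matrices do not depend on $(a,b,i,x)$. By \eqref{mixed}, the total change is at most
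\begin{equation}\label{cov}
\frac C{rd}\int_0^1\!\!\int\E\sum_{a,b,i}\|U_i^*X_{aa}U_i\|_1\|V_i^*\wt X_{bb}V_i\|_1\,\Lambda_u(d\zeta)\,dv.
\end{equation}
For unit vectors $y$ and $\tilde y$, condition \eqref{bessel} with $T=y\tilde y^*$ gives $\sum_i\|U_i^*y\|^2\|V_i^*\tilde y\|^2\le K$. Apply this to the eigenvectors of $X_{aa}$ and $\wt X_{bb}$. The sum in \eqref{cov} is then at most
$$K\sum_a\|X_{aa}\|_1\sum_b\|\wt X_{bb}\|_1\le K\|X\|_1\|\wt X\|_1\le C|x_\zeta|^2.$$
Here $x_\zeta$ is the last coordinate of $\zeta$, and we used \eqref{pert}. Since $\int|x_\zeta|^2\Lambda_u(d\zeta)\le K'rN/d\le Crn$, the quantity \eqref{cov} is at most $Cn/d$.

The law of $\eta$ is invariant under relabelling of the vertices. So the law of $G_{aa}$ does not depend on $a$, and the law of $\wt G_{bb}$ does not depend on $b$. After the second replacement these matrices are independent, and the expectation of \eqref{hab} no longer depends on $(a,b)$. Its sum against $c'_{ab}$ vanishes. This proves $|f'(u)|\le Cn/d$, uniformly in $r$ and $u$.

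Finally, $f(0)=\E\log\det(S_{1,0}+\lambda I)$ and $f(1)=p\int\log(x+\lambda)\,d\E F^{S_{r,1}}(x)$. The first moment of $\E F^{S_{r,1}}$ is
$$\frac1p\Big(\tr A+\|M\|_F^2+\frac1d\sum_i\|L_i\|_F^2\int s\,\nu_i(ds)\Big),$$
which does not depend on $r$. Hence $\log(x+\lambda)$ is uniformly integrable, and \eqref{weak} lets us take the limit $r\to\infty$.
\end{proof}

\subsection{Truncation}

We return to the LCM and write $m_n=m_{F^{S_n}}$. Fix $\lambda_0>0$. Our next goal is
\begin{equation}\label{mean}
\E m_n(-\lambda_0)-m_n^0(-\lambda_0)\to0.
\end{equation}
By Lemma \ref{unique}, we can choose $j_n\ge n$ so that replacing every $\Phi_i$ by $\Phi_i^{[j_n]}$ changes $m_n^0(-\lambda_0)$ by at most $1/n$. By \eqref{approx}, condition (b) is preserved; note that $\omega(t)$ is finite for every $t$, by concavity. In proving \eqref{mean}, we may thus assume that the $\Phi_i$ are bounded for each $n$.

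Fix $\varepsilon>0$. Independently for each $i$, and given $x_i$, set $\hat x_i=x_i$ with probability $e^{-\varepsilon|x_i|^2}$, and $\hat x_i=0$ otherwise. In the same way, put
$$\hat\rho_i(dx)=e^{-\varepsilon|x|^2}\rho_i(dx),\qquad\wh\Phi_i(t)=\Phi_i(t+\varepsilon)-\Phi_i(\varepsilon).$$
A hat on any other symbol means that it is built from these objects.

The expected number of altered variables is at most $Kn(\omega(\varepsilon)+o(1))$. The matrix $\wh Y_{r,1}$ is obtained from $Y_{r,1}$ by thinning $\eta$, and the expected number of deleted points is $rd^{-1}\sum_i\Phi_i(\varepsilon)\le Krn\,\omega(\varepsilon)$. By \eqref{pert}, each alteration or deletion changes $\tr G$ by at most $C$. Using Lemma \ref{lift} for the second term below, we get
\begin{equation}\label{trunc}
|\E m_n(-\lambda_0)-\E\wh m_n(-\lambda_0)|+|m_n^0(-\lambda_0)-\wh m_n^0(-\lambda_0)|\le C\omega(\varepsilon)+o(1),
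\end{equation}
where $C$ does not depend on $\varepsilon$.

From now on, constants may also depend on $\varepsilon$ and on the sequences in (b). For each fixed $k\ge2$, the functions $|x|^ke^{-\varepsilon|x|^2}$ and $|xe^{-\varepsilon|x|^2}-x1_{\{|x|\le1\}}|$ are at most a constant times $1-e^{-|x|^2}$. So (b) gives, uniformly in $i$,
\begin{equation}\label{mom}
\E w(\hat x_i)\le\frac Cd,\qquad\int w\,d\hat\rho_i\le C,\qquad\E\hat x_i=o(d^{-1/2}).
\end{equation}
Applying \eqref{b1} at $\varepsilon$ and at $t+\varepsilon$ gives
\begin{equation}\label{delta}
\delta_n(t):=\max_i\big|d\,\E(1-e^{-t|\hat x_i|^2})-\wh\Phi_i(t)\big|\to0.
\end{equation}
By \eqref{mom}, we also have $\delta_n(t)\le Ct$.

\subsection{The proof of Theorem \ref{main}(ii)}

There are three steps.

\subsubsection{Comparison with the Poisson matrix}

We use a continuous form of Lindeberg's replacement method to show that, for every $\lambda>0$,
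\begin{equation}\label{lind}
\E\ell(\wh Y_n)-\E\ell(\wh Y_{1,0})=o(n).
\end{equation}
For $u\in[0,1]$, let $\theta_1,\dots,\theta_N$ be Bernoulli variables with mean $1-u$. Let $\chi$ be a Poisson process of points $(i,x)$ with intensity $ud^{-1}\hat\rho_i(dx)$. Take all of these independent of each other and of the $\hat x_i$. Put
$$Y=M+\sum_i\theta_i\hat x_iL_i+\sum_{(i,x)\in\chi}xL_i,\qquad Y^{(i)}=Y-\theta_i\hat x_iL_i.$$
Then $Y$ has the law of $\wh Y_n$ at $u=0$ and the law of $\wh Y_{1,0}$ at $u=1$. Also, $Y^{(i)}$ is independent of $\hat x_i$. Differentiating the Bernoulli weights and using Lemma \ref{poisson}(i), we get
\begin{equation}\label{deriv}
\begin{aligned}
\frac{\partial}{\partial u}\E\ell(Y)={}&\frac1d\sum_i\int\E\big[\ell(Y+xL_i)-\ell(Y)\big]\hat\rho_i(dx)\\
&-\sum_i\E\big[\ell(Y^{(i)}+\hat x_iL_i)-\ell(Y^{(i)})\big].
\end{aligned}
\end{equation}

Let $P_i,\wt P_i,Q_i$ be the matrices of Lemma \ref{one} for $(Y,U_i,V_i)$, and let $P_i',\wt P_i',Q_i'$ be those for $(Y^{(i)},U_i,V_i)$. By \eqref{pert} and \eqref{mom},
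\begin{equation}\label{cav}
\E\big(\|P_i-P_i'\|_1+\|\wt P_i-\wt P_i'\|_1+\|Q_i-Q_i'\|_1\big)\le C\E|\hat x_i|\le Cd^{-1/2}.
\end{equation}
By \eqref{bessel} and the Cauchy--Schwarz inequality,
$$\sum_i\|Q_i\|_F\le(NK)^{1/2}\|GY\|_F\le Cn\sqrt d.$$
Together with \eqref{cav}, this gives $\sum_i\E\|Q_i'\|_F\le Cn\sqrt d$ as well.

Now apply \eqref{one1} to both brackets in \eqref{deriv}. The linear term of the first bracket integrates to zero. By \eqref{mom} and independence, the other linear term and the remainders contribute at most
$$C\big(\max_i|\E\hat x_i|+d^{-1}\big)n\sqrt d=o(n).$$
Next, replace $h_{|x|^2}(P_i,\wt P_i)$ by $h_{|x|^2}(P_i',\wt P_i')$ in the first sum. By \eqref{cav} and the Lipschitz bound for $h_s$, this costs at most $CNd^{-3/2}=o(n)$. What remains of \eqref{deriv} is
\begin{equation}\label{rest}
\sum_i\E\Big[\frac1d\int h_{|x|^2}(P_i',\wt P_i')\,\hat\rho_i(dx)-h_{|\hat x_i|^2}(P_i',\wt P_i')\Big].
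\end{equation}
The matrix $P_i'\wt P_i'$ has at most $q$ nonzero eigenvalues $\gamma$. They lie in $(0,C]$ and are independent of $\hat x_i$. Moreover,
$$h_s(P_i',\wt P_i')=\sum_\gamma\log(1+s\gamma)=\sum_\gamma\int_0^\infty(1-e^{-ts})e^{-t/\gamma}\frac{dt}t.$$
So the absolute value of \eqref{rest} is at most
$$\frac{qN}d\int_0^\infty\delta_n(t)e^{-t/C}\frac{dt}t.$$
This is $o(n)$ by \eqref{delta} and dominated convergence. All the estimates are uniform in $u$, and \eqref{lind} follows.

\subsubsection{Convergence of $\E m_n-m_n^0$}

Put
$$\psi_n(\lambda)=\int\log(x+\lambda)\,d\big(\E F^{\wh S_n}-\wh F_n^0\big)(x).$$
By \eqref{mom}, Proposition \ref{logdet} applies to the $\wh\Phi_i$, with $K'$ independent of $n$. Combined with \eqref{lind}, it gives $\psi_n(\lambda)\to0$ for every $\lambda>0$. Since $|\psi_n''(\lambda)|\le\lambda^{-2}$, we have for every $\tau>0$
$$|\E\wh m_n(-\lambda_0)-\wh m_n^0(-\lambda_0)|=|\psi_n'(\lambda_0)|\le\frac{|\psi_n(\lambda_0+\tau)-\psi_n(\lambda_0)|}\tau+\frac\tau{\lambda_0^2}.$$
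Hence the left side tends to zero. Now use \eqref{trunc} and let $\varepsilon\downarrow0$. By \eqref{b2}, this proves \eqref{mean}.

\subsubsection{Almost sure convergence}

Let $G=(S_n+\lambda_0I)^{-1}$, and let $G^{(i)}$ be the same matrix with $x_i$ set to zero. Let $\E_i$ denote conditional expectation given $x_1,\dots,x_i$. Then
$$\tr G-\E\tr G=\sum_{i=1}^NZ_i,\qquad Z_i=(\E_i-\E_{i-1})(\tr G-\tr G^{(i)}).$$
By \eqref{pert} and (b), we have $|Z_i|\le C$ and $\E_{i-1}Z_i^2\le C\E\min(1,|x_i|^2)\le C/d$. The conditional variances thus add up to at most $Cn$. For $0<\tau\le1$, Lemma \ref{freedman} gives
$$\Prob\big(|m_n(-\lambda_0)-\E m_n(-\lambda_0)|\ge\tau\big)\le2e^{-\tau^2n/C}.$$
By the Borel--Cantelli lemma and \eqref{mean}, almost surely $m_n(-\lambda_0)-m_n^0(-\lambda_0)\to0$ for all rational $\lambda_0>0$. The functions $m_n-m_n^0$ are analytic and locally uniformly bounded on $\C\setminus[0,\infty)$. Lemma \ref{vitali} extends the convergence to this whole domain, which proves Theorem \ref{main}. \qed

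\section{Lemmas}

\begin{lemma}[Mecke equation; Theorem 4.1 of \citealp{LP}]\label{mecke}
If $\eta$ is a Poisson process with $\sigma$-finite intensity $\Lambda$ and $F\ge0$ is measurable, then
$$\E\sum_{\zeta\in\eta}F(\zeta,\eta)=\int\E F(\zeta,\eta+\delta_\zeta)\,\Lambda(d\zeta).$$
\end{lemma}

The next lemma gives the forms we need of the perturbation and covariance formulas for Poisson processes; see Chapters 19 and 20 of \citet{LP}.

\begin{lemma}\label{poisson}
{\rm(i)} Let $\Lambda_0$ and $\Lambda_1$ be finite measures, and let $\eta^u$ be a Poisson process with intensity $\Lambda_u=(1-u)\Lambda_0+u\Lambda_1$. Let $F$ be measurable with $|F(\eta)|\le C+\sum_{\zeta\in\eta}g(\zeta)$, where $g\ge0$ is integrable for $\Lambda_0+\Lambda_1$. Then
$$\frac{\partial}{\partial u}\E F(\eta^u)=\int\E\big[F(\eta^u+\delta_\zeta)-F(\eta^u)\big](\Lambda_1-\Lambda_0)(d\zeta).$$

{\rm(ii)} Let $\eta$ and $\eta'$ be independent Poisson processes with the same finite intensity $\Lambda$. Put $\eta_v=\chi_0+\chi_1$ and $\eta_v'=\chi_0+\chi_2$, where $\chi_0,\chi_1,\chi_2$ are independent Poisson processes with intensities $v\Lambda$, $(1-v)\Lambda$ and $(1-v)\Lambda$. For bounded measurable $H$,
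\begin{multline*}
\E H(\eta,\eta)-\E H(\eta,\eta')=\int_0^1\!\!\int\E\big[H(\eta_v+\delta_\zeta,\eta_v'+\delta_\zeta)-H(\eta_v+\delta_\zeta,\eta_v')\\
-H(\eta_v,\eta_v'+\delta_\zeta)+H(\eta_v,\eta_v')\big]\Lambda(d\zeta)\,dv.
\end{multline*}
\end{lemma}

\begin{proof}
Let $|\Lambda_u|$ be the total mass. For (i), differentiate the series
$$\E F(\eta^u)=e^{-|\Lambda_u|}\sum_{k\ge0}\frac1{k!}\int F(\delta_{\zeta_1}+\dots+\delta_{\zeta_k})\,d\Lambda_u^{\otimes k}$$
term by term, which the bound on $F$ permits. For (ii), regard $(\chi_0,\chi_1,\chi_2)$ as one Poisson process on three copies of the space. Apply (i) to $H(\eta_v,\eta_v')$ and integrate in $v$.
\end{proof}

\begin{lemma}\label{tree}
Let $\mu$ be a finite measure on a space of marks. For each ordered pair in $\{1,\dots,r\}$, independently place a Poisson family of marked directed edges with intensity $\mu/r$. Fix $j$. As $r\to\infty$, the marked graph induced on the vertices within distance $j$ of vertex $1$, taken up to rooted isomorphism, converges in total variation to the first $j$ generations of a random tree. In this tree the vertices independently have two independent Poisson families of children, each of intensity $\mu$, attached by outgoing and by incoming edges respectively.
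\end{lemma}

\begin{proof}
This is the usual exploration of a sparse random graph. Reveal the edges at each vertex in breadth-first order. When $k$ vertices have been found, the edges between the current vertex and the others not yet found form two independent Poisson families of intensity $(1-k/r)\mu$. They can be coupled with families of intensity $\mu$, with failure probability $O(k/r)$. The probability of a loop, of two edges to the same new vertex, or of a new edge to a vertex already found is also $O(k/r)$. The first $j$ generations of the tree are almost surely finite, so the coupling succeeds with probability tending to one.
\end{proof}

\begin{lemma}[\citealp{Fre}]\label{freedman}
Let $Z_1,\dots,Z_N$ be real martingale differences with $|Z_i|\le b$, whose conditional variances add up to at most $v$. Then, for $t>0$,
$$\Prob\Big(\Big|\sum_iZ_i\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2(v+bt)}\Big).$$
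\end{lemma}

\begin{lemma}[Vitali]\label{vitali}
Let $(f_n)$ be a locally uniformly bounded sequence of analytic functions on a connected open set $D$. If $f_n\to0$ on a set that accumulates in $D$, then $f_n\to0$ throughout $D$.
\end{lemma}

\end{document}
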